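# Proper equilibria of path intercept games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge path intercept game, an interceptor inspects one edge of an $n$-vertex graph and a passer chooses a simple $s$-$t$ path. The nucleolus of the associated coalitional game has been proposed as the maxmin strategy that best exploits the passer's mistakes. We compare it with proper equilibrium. If detection is certain and no edge joins $s$ to $t$, the nucleolus earns from each mistake at least $1/(n-1)$ of what any maxmin strategy earns, and this is tight. For undirected graphs with arbitrary detection probabilities, we describe all proper strategies of the interceptor by a combinatorial polynomial-time algorithm. For directed graphs, computing a proper equilibrium is $\mathrm{FP}^{\mathrm{NP}}$-complete. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm for directed graphs finds a maxmin strategy whose guaranteed gain from a mistake is within a factor $n^{1-\epsilon}$ of the best possible.

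## 1 Introduction

We consider the *edge path intercept game* of Washburn and Wood [21]. A *passer* travels from $s$ to $t$ along a simple path, and an *interceptor* inspects one edge. The interceptor achieves the value of the game by randomizing over any minimum cut. If there are several minimum cuts, she has many maxmin strategies. They are equally good against an optimal passer, but they can differ greatly against a passer who takes a wrong route.

Aziz and Sørensen [2] related this game to the *edge path coalitional game*, in which a set of edges wins if it contains an $s$-$t$ path. They showed that the maxmin strategies are the least core payoffs. They then proposed the nucleolus as a refinement, interpreting it as the maxmin strategy that leaves the opponent the fewest best responses and gains most when he errs.

Noncooperative game theory has its own refinement for this purpose, the *proper equilibrium* [15]. Both concepts are lexicographic optima, but they range over different families. The nucleolus takes every coalition into account, whereas the passer can play only the simple paths. We therefore ask how far the nucleolus is from being proper, and whether an efficient algorithm can do better. The answer depends on whether the graph is directed.

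**Contribution:**

- We determine the worst-case loss from playing the nucleolus, assuming certain detection and no edge from $s$ to $t$. Against every path, it earns at least $1/(n-1)$ of the gain of any maxmin strategy. For every $n\ge4$ it can lose exactly this factor to the proper strategy (Theorem 1).
- For undirected graphs with arbitrary detection probabilities, we characterize all proper strategies of the interceptor and compute them in polynomial time without linear programming (Theorem 2). It turns out that she need only consider passers who turn back once.
- For directed graphs, the factor achieved by the nucleolus is nearly optimal. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves $n^{1-\epsilon}$, even in games of value $1/2$ (Theorem 3).
- Computing a proper equilibrium on a directed graph is $\mathrm{FP}^{\mathrm{NP}}$-complete, even if all payoffs are $0$ or $1$ (Theorem 4). A Nash equilibrium of the same game takes one maximum flow computation.

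## 2 Related work

Aziz and Sørensen [2] gave an algorithm for the nucleolus on undirected series-parallel graphs. Fang et al. [6] treated general graphs using results on flow games [5, 17], and Baïou and Barahona [3] treated games with costs. These papers do not consider proper equilibria. In the related wiretap game, the nucleolus does maximize the least punishment for a mistake [1]. There, however, the hider may play any winning coalition. That paper asks about the proper equilibria of the wiretap game.

Proper equilibria of zero-sum games can be computed in polynomial time when the game is given as a matrix or in extensive form [13, 14]. Zhang et al. [23] recently proved NP-hardness for polytope games, by a reduction from Partition to games with identical interests. Our games are zero-sum and our hard instances contain no numbers. They are also represented differently, by a graph rather than by linear inequalities.

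The closest graph-theoretic results concern next-to-shortest paths. That problem is NP-hard in directed graphs with zero lengths [12]. In undirected graphs, Kao et al. [9] and Wu et al. [22] showed that the shortest path that backtracks within the union of all shortest paths backtracks only once. A lexicographic optimum depends on more than this one path. Our Lemma 3 therefore gives a single-backtrack replacement for every turn of every path.

## 3 Preliminaries

In this section we define the games and the two refinements, and then describe the maxmin strategies.

### 3.1 Games

Let $G=(V,E)$ be a directed or undirected graph with $n$ vertices, including $s$ and $t$, and with at least one $s$-$t$ path. Parallel edges are allowed, paths are simple, and undirected graphs are connected.

**Definition 1 (Edge path intercept game).** Each edge has a rational detection probability $p_e\in(0,1]$. The interceptor chooses an edge and the passer chooses an $s$-$t$ path. The game is zero-sum, and a mixed strategy $x$ of the interceptor earns $u(x,P)=\sum_{e\in P}p_ex_e$ against the path $P$. Detection is *certain* if $p_e=1$ for all $e$.

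**Definition 2 (Edge path coalitional game).** The players are the edges. A coalition $S\subseteq E$ is *winning* if it contains an $s$-$t$ path. Its *excess* under a payoff vector $x$ is $x(S)-1$ if it is winning and $x(S)$ otherwise.

### 3.2 Solutions

A point is *leximin optimal* for a finite family of functions if it lexicographically maximizes the list of their values sorted in nondecreasing order.

**Definition 3 (Nucleolus).** Assume that no single edge is winning. The *nucleolus* is the unique probability vector on $E$ that is leximin optimal for the excesses.

A proper equilibrium is a limit, as $\epsilon\to0$, of fully mixed profiles in which a worse pure reply has at most $\epsilon$ times the probability of a better one. We use only the following characterization [4, Section 3.5; 18]. A profile of a finite two-player zero-sum game is a proper equilibrium if and only if both strategies are proper in the following sense.

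**Definition 4 (Proper strategy).** A mixed strategy is *proper* if it is leximin optimal for the player's payoffs against the pure strategies of the opponent.

Proper strategies exist and are maxmin. We identify them by comparison with a candidate.

**Lemma 1.** *Let $x$ be leximin optimal for functions $\phi_i$, let $x^*$ be feasible, and let $\delta\in\mathbb R$. If $\phi_i(x)=\phi_i(x^*)$ whenever $\phi_i(x^*)<\delta$, then $\phi_i(x)\ge\delta$ for all other $i$.*

*Proof.* Otherwise the multiset of values below $\delta$ at $x$ strictly contains the one at $x^*$. The sorted list of $x$ is then lexicographically smaller. ∎

**Definition 5 (Gain and margin).** The *gain* of a maxmin strategy $x$ against $P$ is $u(x,P)$ minus the value of the game. A path is a *mistake* if some maxmin strategy has positive gain against it. The *margin* of $x$ is its least gain against a mistake, or $\infty$ if there is no mistake.

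By Lemma 1, a proper strategy has the largest margin among all maxmin strategies.

**Observation 1.** *A proper strategy of the passer can be computed in polynomial time, for directed and undirected graphs.*

Indeed, his payoffs depend only on the probability with which each edge is used. Each mixed strategy gives a unit flow. Conversely, deleting cycles from a unit flow and decomposing it into paths gives a mixed strategy that uses no edge more often. So he has a leximin problem with $|E|$ linear functions on a flow polytope, which is solved by a standard sequence of linear programs. From now on we consider only the interceptor.

### 3.3 Potentials

Give edge $e$ capacity $1/p_e$. Fix an acyclic maximum $s$-$t$ flow $f$, and let $k$ be its value. The value of the game is $1/k$ [21].

**Definition 6 (Potential and drop).** A *potential* is a map $\pi:V\to[0,1]$ with $\pi(s)=0$, $\pi(t)=1$, and $\pi(w)\le\pi(v)$ for every arc $vw$ of the residual graph of $f$. The *drop* $D_\pi(P)$ of a path is the sum of $(\pi(v)-\pi(w))^+$ over its steps from a vertex $v$ to a vertex $w$.

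Thus a potential does not fall along the flow and does not rise where there is spare capacity. For an edge $e=vw$, put
$$x^\pi_e=\frac{(\pi(w)-\pi(v))^+}{kp_e}\quad\text{(directed)},\qquad x^\pi_e=\frac{|\pi(w)-\pi(v)|}{kp_e}\quad\text{(undirected)}.$$
The next lemma is a form of max-flow min-cut duality.

**Lemma 2.** *The maxmin strategies are exactly the vectors $x^\pi$ for potentials $\pi$. The gain of $x^\pi$ against $P$ is $D_\pi(P)/k$ in a directed graph and $2D_\pi(P)/k$ in an undirected graph.*

*Proof.* Orient undirected edges along $f$. For any $\pi:V\to[0,1]$ with $\pi(s)=0$ and $\pi(t)=1$, a termwise comparison gives
$$k\sum_e x^\pi_e\ \ge\ \sum_{e=vw}f_e\,(\pi(w)-\pi(v))=k.$$
Equality holds if and only if $\pi$ is a potential. Along an $s$-$t$ path, the total rise of $\pi$ is $1+D_\pi(P)$. So for a potential, $x^\pi$ is a maxmin strategy with the stated gains.

Conversely, let $x$ be maxmin. Set $\pi(v)=\min\{1,k\cdot\mathrm{dist}(s,v)\}$, where edge $e$ has length $p_ex_e$. Then $\pi(t)=1$ and $x^\pi\le x$. The displayed inequality forces $x^\pi=x$ and shows that $\pi$ is a potential. ∎

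The difference across an edge never changes sign on the polytope of potentials. Hence $x^\pi$ and $D_\pi(P)$ are linear in $\pi$ on this polytope. We call $\pi$ *proper* if $x^\pi$ is proper, that is, if $\pi$ is leximin optimal for the drops.

## 4 The nucleolus as a strategy of the interceptor

The following theorem shows that the nucleolus punishes every mistake, so it does leave the passer the fewest best responses. Its margin, however, can be far from the largest.

**Theorem 1.** *Assume that detection is certain and that no edge joins $s$ to $t$. The nucleolus $\nu$ is maxmin, and for every maxmin strategy $x$ and every $s$-$t$ path $P$,*
$$u(\nu,P)-\frac1k\ \ge\ \frac{1}{n-1}\Bigl(u(x,P)-\frac1k\Bigr).$$
*For every $n\ge4$, there are directed and undirected graphs on which the margin of the unique proper strategy is exactly $n-1$ times that of $\nu$.*

*Proof.* Winning coalitions have nonpositive excess and losing ones have nonnegative excess, so $\nu$ is maxmin. Write $\nu=x^{\hat\pi}$. If $k=1$, all gains are zero, so let $k\ge2$. Take $f$ to consist of $k$ edge-disjoint paths. Each of them has weight exactly $1/k$ under every maxmin strategy.

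Call a nonnegative affine function of the potential *good* if it is identically zero or is at least $1/(n-1)$ at $\hat\pi$. Sums of good functions are good.

We first show that $kx^\pi(S)-1$ is good for every winning $S$. Take a potential in the relative interior of the polytope, and replace its distinct values, in order, by $0,1/r,\dots,1$, where $r\le n-1$. The same inequalities remain tight, so the result $\pi^*$ is again in the relative interior. Hence $kx^\pi(S)-1$ is either identically zero or a positive multiple of $1/r$ at $\pi^*$. The claim follows from Lemma 1, applied to the excesses with $\delta=\frac1k-1+\frac1{k(n-1)}\le0$.

Next, $kx^\pi_e$ is good for every edge $e$. To see this, let $S$ consist of $e$ and a path of $f$ that avoids $e$.

It now suffices to write $D_\pi(P)$ as a sum of good functions that are each bounded by $1$. In an undirected graph, it is a sum of terms $kx_e^\pi$. In a directed graph, it has one term $\pi(a)-\pi(b)$ for each maximal subpath $J$ of $P$ that carries no flow, where $J$ runs from $a$ to $b$. Let $A$ be a path along the flow from $s$ to $a$, and let $B$ be one from $b$ to $t$. Then $S=A\cup J\cup B$ is winning, and
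$$\pi(a)-\pi(b)=\bigl(kx^\pi(S)-1\bigr)+\sum_{e\in A\cap B}kx^\pi_e$$
is good. This proves the inequality.

For tightness, take an undirected path on $n$ vertices from $s$ to $t$, with last three vertices $a,b,t$. Add four further edges $sa,sb,at,bt$. A flow of value $k=3$ saturates every edge, and the potentials are the maps that are nondecreasing from $0$ to $1$ along the long path. The only mistake is $s,b,a,t$, with drop $\pi(b)-\pi(a)$. So the unique proper potential has $\pi(a)=0$ and $\pi(b)=1$.

By goodness, $\hat\pi$ rises by at least $1/(n-1)$ on each of the $n-1$ edges of the long path. Hence $\hat\pi(b)-\hat\pi(a)=1/(n-1)$. For a directed example, orient all edges along the flow and add the arc $ba$. ∎

In the undirected example, the proper strategy catches an erring passer with certainty. The nucleolus catches him with a probability that tends to $1/3$.

## 5 Proper strategies on undirected graphs

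Throughout this section $G$ is undirected. A *cluster* is a strongly connected component of the residual graph, as in Picard and Queyranne [16]. Each cluster induces a connected subgraph of $G$. Edges between different clusters are saturated, and orienting them along $f$ gives an acyclic digraph on the clusters.

Since $G$ is connected and $f$ is acyclic, every cluster lies on a directed path from the cluster of $s$ to that of $t$. The potentials are exactly the maps on clusters that are nondecreasing along the arcs and take the values $0$ and $1$ at $s$ and $t$.

A step is *level* if it stays in a cluster. Otherwise it is *up* if it follows the flow and *down* if it opposes it. A path is *monotone* if it has no down step. Every vertex has a monotone path from $s$ and a monotone path to $t$.

**Definition 7 (Peak, valley, zigzag).** A *peak* of an $s$-$t$ path is a subpath inside one cluster, possibly a single vertex, that is entered by an up step and left by a down step. A *valley* is defined with up and down exchanged. A *zigzag* is an $s$-$t$ path with exactly one peak. Let $Z$ be the set of pairs $(K,L)$ of clusters such that some zigzag has its peak in $K$ and its valley in $L$.

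Peaks and valleys alternate, starting with a peak and ending with a valley. Therefore
$$D_\pi(P)=\sum_{\text{peaks of }P}\pi\ -\sum_{\text{valleys of }P}\pi.\tag{1}$$

**Lemma 3.** *Let $\pi$ be a potential and $P$ an $s$-$t$ path. If $P$ has a peak in $K$, then some pair $(K,L)\in Z$ satisfies $\pi(K)-\pi(L)\le D_\pi(P)$. If $P$ has a valley in $L$, then some pair $(K,L)\in Z$ satisfies the same inequality.*

*Proof.* Exchanging $s$ with $t$ and $\pi$ with $1-\pi$ reduces the second statement to the first. Fix a topological order $\prec$ of the clusters along which $\pi$ is nondecreasing. Let $X\subseteq K$ be the peak. Let $P'$ and $P''$ be the parts of $P$ from $X$ to $s$ and from $X$ to $t$, both traversed away from $X$. Each starts with a down step, and they are disjoint outside $X$.

*Choosing the valley.* Let $U$ be the set of vertices with a monotone path to $t$ in $G-X$, and let $W=V\setminus U$. Let $B$ be the set of vertices of $U$ that have an up step into $W$. The definitions give two facts.

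(a) Every vertex of $W$ has a monotone path to $X$ inside $W$. In particular, $B$ lies in clusters strictly before $K$.

(b) Every step from $W\setminus X$ to $U$ is a down step, and so ends in $B$.

The first vertex $b$ of $P''$ in $U$ is reached by a down step, so $b\in B$. A monotone path from $s$ to $b$ avoids $K$, so $s\in U$. Let $L$ be the last cluster in the order $\prec$ that meets $B$. Then $L\prec K$, and $L\subseteq U$ because $L$ is connected. Also
$$\pi(K)-\pi(L)\le\pi(K)-\pi(b)\le D_\pi(P).$$
It remains to show that $(K,L)\in Z$.

*Finding two descents.* Define a digraph $A$ on $W\cup L\cup B$ and two new sinks $\sigma,\tau$, with $X$ contracted to one vertex. Its arcs are:

- the level steps inside $W$ or inside $L$, and all down steps that start in $W$;
- an arc to $\sigma$ from each vertex of $B\setminus L$, and from each vertex of $L$ that equals $s$ or has a down step;
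- an arc to $\tau$ from each vertex of $L$ that has an up step into $U$.

By (a), $X$ reaches $L$ in $A$. Every vertex of $L$ reaches both sinks through $L$, because $L$ is connected, $L\subseteq U$ and $t\notin L$.

We claim that $A$ contains paths from $X$ to $\sigma$ and to $\tau$ that share only $X$. If not, Menger's theorem gives a vertex $c\ne X$ that meets every path from $X$ to $\{\sigma,\tau\}$. It is not a sink, since both sinks are reachable. Let $S$ be the set of vertices reachable from $X$ in $A-c$. No vertex of $S$ has an arc to a sink. Hence $S\subseteq W\cup L$ and $s,t\notin S$.

One of $P',P''$ avoids $c$. Let $yz$ be its first step out of $S$. This step is not an arc of $A$. We show that it is an up step into $W$.

- Suppose $y\in L$. A level step would be an arc of $A$. A down step, or an up step into $U$, would give $y$ an arc to a sink.
- Suppose $y\in W$. The step is not down, so it is not the first step of the path, and $y\notin X$. By (b), $z\in W$. The step is then not level either.

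By (a), $z$ has a monotone path to $X$ inside $W$. Its reverse is a path of $A$, so it contains $c$. Thus $c\in W$, and the cluster of $y$ is strictly before that of $c$. Since $c\notin L$ and $S$ reaches no sink, $S$ does not meet $L$. So $S\subseteq W$.

Now follow a monotone path from $s$ to $y$ backwards. It avoids $c$ and $X$, which lie in later clusters. By (b), its steps are arcs of $A$ up to and including its first entry into $U$. Such an entry exists because $s\in U$. This contradicts $S\subseteq W$ and proves the claim.

*Completing the zigzag.* Delete the sinks from the two paths. Extend the first to $s$ by a reversed monotone path whose new vertices lie in clusters before $L$. This is possible by the definition of the arcs into $\sigma$ and the choice of $L$. Extend the second by an up step into $U$, followed by a monotone path to $t$ in $G-X$. Its new vertices lie in clusters after $L$.

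All new vertices belong to $U\setminus L$, so the two paths remain simple and disjoint outside $X$. Join them through $X$. The resulting path is monotone from $s$ to $K$, has no up step from there to $L$, and is monotone from there to $t$. Hence $(K,L)\in Z$. ∎

The set $Z$ can be found by the sweep used for disjoint paths in acyclic and acyclic mixed graphs [7, 24].

**Lemma 4.** *The set $Z$ can be computed in polynomial time.*

*Proof.* Try all vertices $a\in K$ and $b\in L$, where $L\ne K$. We need monotone paths from $s$ to $a$, from $b$ to $a$, and from $b$ to $t$. They must be disjoint except that the first two share $a$ and the last two share $b$.

Process the clusters in topological order. A state records, for each path that has started but not finished, the edge by which it leaves the processed clusters. There are $O(|E|^3)$ states at each stage. In a transition, paths that miss the next cluster keep their edges, and the others must be routed disjointly inside it.

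After duplicating a shared endpoint, this is an undirected vertex-disjoint paths problem with at most three terminal pairs. It is solvable in polynomial time [19]. ∎

**Theorem 2 (Proper strategies on undirected graphs).** *For an undirected graph with arbitrary detection probabilities, a proper potential $\pi^*$ can be computed by a combinatorial polynomial-time algorithm. The proper strategies of the interceptor are exactly the vectors $x^\pi$, where $\pi$ is a potential that agrees with $\pi^*$ on every cluster occurring in $Z$.*

*Proof.* Give length $0$ to the arcs of the cluster digraph. For each $(K,L)\in Z$, add an arc from $L$ to $K$ of length $1$. The resulting digraph $\Gamma$ is still acyclic.

We fix the values of $\pi^*$ in rounds, in the spirit of the algorithm for flow games in [17]. Initially the clusters of $s$ and $t$ are fixed at $0$ and $1$. A *link* is a directed path of $\Gamma$ with fixed ends and at least one inner node, all of whose inner nodes are unfixed. The *rise* of a path is the value at its end minus the value at its start.

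While some link has positive length, perform the following round $i$.

1. Among the links of positive length, choose one, $C_i$, with the smallest ratio $\delta_i$ of rise to length.
2. Fix its inner nodes so that each arc of $C_i$ rises by $\delta_i$ times its length.

*The algorithm produces a potential.* Put $\delta_0=0$. We show inductively that before round $i$, every link has rise at least $\delta_{i-1}$ times its length. This holds initially. If it holds before round $i$, then $\delta_i\ge\delta_{i-1}$, and the same links satisfy the bound with $\delta_i$.

After the round, consider a link, or a single arc between fixed nodes, that has a newly fixed end. Prolonging it along $C_i$ gives a link from before the round, since $\Gamma$ is acyclic. The added pieces rise by exactly $\delta_i$ times their length. So the path under consideration rises by at least $\delta_i$ times its length. This completes the induction.

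Every arc with an unfixed end lies on a link. So when the algorithm stops, all clusters occurring in $Z$ are fixed. The preceding argument also gives
$$\pi^*(K)-\pi^*(L)\ge\delta_i\quad\text{if }(K,L)\in Z\text{ and }K\text{ or }L\text{ is unfixed before round }i.\tag{2}$$
All directed paths between fixed clusters have nonnegative rise. Give each remaining cluster the largest value of a fixed cluster that reaches it. This defines a potential $\pi^*$.

*The potential is proper.* Let $\pi$ be any proper potential, and suppose that it agrees with $\pi^*$ on the clusters fixed before round $i$. By Lemma 3 and (2), a path with $D_{\pi^*}(P)<\delta_i$ has all its peaks and valleys in those clusters. By (1), its drop is the same under $\pi$. Lemma 1 now gives $D_\pi(P)\ge\delta_i$ for every other path.

This applies to the zigzags corresponding to the arcs of length $1$ on $C_i$. Hence every arc of $C_i$ rises at least as much under $\pi$ as under $\pi^*$. The two potentials agree at the ends of $C_i$, so they agree on all of it.

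By induction, every proper potential agrees with $\pi^*$ on the clusters occurring in $Z$. By Lemma 3 and (1), these values determine all drops. Since a proper potential exists, every potential with these values is proper.

*Running time.* There are at most $n$ rounds. For a given pair of ends, a longest link has the smallest ratio, and longest paths in $\Gamma$ take polynomial time. Each round multiplies the common denominator by at most $n$. Together with a maximum flow computation and Lemma 4, this gives a polynomial bound. ∎

With Observation 1, we obtain a proper equilibrium in polynomial time.

## 6 Proper strategies on directed graphs

In a directed graph, it is hard even to tell which mistakes are available to the passer. We first use this to show that the guarantee of Theorem 1 cannot be substantially improved.

**Theorem 3.** *Let $0<\epsilon<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds, in every directed graph, a maxmin strategy whose margin is at least $n^{-(1-\epsilon)}$ times the largest margin. This holds even with certain detection, no edge from $s$ to $t$, and value $1/2$.*

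*Proof.* Given a digraph $H$ and four distinct vertices, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [7]. We may assume that no arc enters $s_1,s_2$ or leaves $t_1,t_2$.

Turn such an instance into a *gadget* by adding a vertex $w$, three parallel arcs $s_1t_2$, two parallel arcs $t_2t_1$, and single arcs $t_1s_2$, $s_2w$ and $t_2w$. Call $t_1s_2$ its *test arc*. Join several gadgets in series by identifying each $w$ with the next $s_1$. The first $s_1$ is $s$, and the last $w$ is $t$.

Sending one unit along each of $s_1,t_2,w$ and $s_1,t_2,t_1,s_2,w$ in every gadget gives a maximum flow, so $k=2$. Every potential satisfies $\pi(s_1)=\pi(t_2)=\pi(t_1)$. A path can therefore have a drop in a gadget only if it leaves $s_2$ by an arc of $H$.

Such a path enters $s_2$ from $t_1$ and later enters $w$ from $t_2$. It thus contains the two disjoint paths in $H$. Conversely, two such paths give a traversal with drop $\pi(s_2)-\pi(t_1)=2x^\pi_e$, where $e$ is the test arc.

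Suppose that exactly one gadget is a yes-instance. Then the margin of a maxmin strategy is the probability of that gadget's test arc. The largest margin is $1/2$, attained on the cut $\{t_1s_2,t_2w\}$. Also, all test arcs lie on one flow path, so their probabilities sum to at most $1/2$.

Assume that the algorithm exists, and let $\varphi$ be a formula with exactly one satisfying assignment. Whether a prefix extends to a satisfying assignment reduces to a disjoint paths instance with at most $M$ vertices, where $M$ is polynomial in $|\varphi|$. Put $N=2\lceil(4M)^{1/\epsilon}\rceil$. A series of at most $N$ gadgets has $n\le2NM$ vertices, so $n^{1-\epsilon}\le N/2$.

Maintain a list of at most $N/2$ prefixes of equal length that contains the correct one, starting with the empty prefix. Extend each by one bit in both ways, build one gadget per extension, and run the algorithm. The correct extension receives probability at least $1/N$ on its test arc. At most $N/2$ extensions do so, and we keep these.

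This finds the satisfying assignment in polynomial time. By Valiant and Vazirani [20], such an algorithm for uniquely satisfiable formulas implies $\mathrm{NP}=\mathrm{RP}$. ∎

We now determine the complexity of the exact problem. The class $\mathrm{FP}^{\mathrm{NP}}$ consists of the functions computable in polynomial time with an NP oracle. Finding the lexicographically largest satisfying assignment of a CNF formula is complete for it under polynomial-time reductions with one query [11]. We may assume that the formula is satisfiable, by introducing a new first variable and adding its negation to every clause.

Let $\varphi$ have $r$ variables, $m$ clauses and $N$ literal occurrences. We encode it in a digraph $H$ using the switch of Fortune, Hopcroft and Wyllie [7]. Take vertices $a_0,\dots,a_N$ and $b_0,\dots,b_N$. For occurrence $i$, add a *switch* with six new vertices $\alpha^\kappa,\beta^\kappa,\gamma^\kappa$, where $\kappa\in\{0,1\}$, and arcs
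$$a_i\to\beta^\kappa\to\alpha^\kappa\to a_{i-1},\qquad b_{i-1}\to\alpha^\kappa\to\gamma^{1-\kappa}\to b_i,\qquad \gamma^\kappa\to\beta^\kappa .$$
The last arc is *passage $\kappa$* of the switch. Add vertices $w_0,\dots,w_{r+m-1}$ and put $w_{r+m}=a_N$. Use new arcs to form the following *tracks*.

- For variable $j$ and each truth value, one track runs from $w_{j-1}$ to $w_j$. It starts with a *marked* arc to a new vertex. It then traverses passage $0$ of every switch whose literal this value makes false.
- For each literal of clause $l$, one track runs from $w_{r+l-1}$ through passage $1$ of that literal's switch to $w_{r+l}$.

**Lemma 5.** *Let $P_1,P_2$ be vertex-disjoint paths in $H$, where $P_1$ runs from $b_0$ to $b_N$ or to the tail of a marked arc, and $P_2$ runs from $w_0$ to $a_0$. Then $P_1$ ends at $b_N$ and has no marked arc. The marked arcs of $P_2$, one per variable, form a satisfying assignment. Every satisfying assignment arises in this way.*

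*Proof.* Suppose that $b_{i-1}\in P_1$ and $a_{i-1}\in P_2$, which holds for $i=1$. Then $P_2$ enters $a_{i-1}$ from some $\alpha^\kappa$ of switch $i$. This forces $P_1$ to continue with $\alpha^{1-\kappa},\gamma^\kappa$, and it forces $P_2$ to enter $\alpha^\kappa$ from $\beta^\kappa$. Hence $P_1$ goes on to $b_i$, and $P_2$ comes from $a_i$. Passage $\kappa$ is now blocked.

By induction, $P_1$ runs through the switches to $b_N$, which has no outgoing arc. The part of $P_2$ before $a_N$ can only follow tracks, and it can use only one passage of each switch. In each clause it uses passage $1$ of some literal. It therefore avoids passage $0$ of that literal, which means that the literal is true.

Conversely, given a satisfying assignment, block passage $0$ at true literals and passage $1$ at false ones. The required tracks are then free. ∎

**Theorem 4.** *Computing a proper equilibrium of the edge path intercept game on a directed graph is $\mathrm{FP}^{\mathrm{NP}}$-complete. Hardness holds with certain detection.*

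*Proof.* **Membership.** By Observation 1, we need only the interceptor's strategy. Maintain an affine space $A$ containing all her proper strategies, initially $\{x:\sum_ex_e=1\}$. Call $P$ *free* if $u(\cdot,P)$ is not constant on $A$. An NP oracle decides whether a free path exists. If there is none, every nonnegative point of $A$ is proper. Otherwise solve
$$\max\{\delta:\ x\in A,\ x\ge0,\ u(x,P)\ge\delta\text{ for all free }P\}.$$
The oracle can find a violated constraint. So the ellipsoid method gives the optimum $\delta$ and an optimal dual solution of polynomial support [8, Chapter 6].

By Lemma 1, every proper strategy is optimal for this program. Some free path $P$ has a positive dual multiplier, so every proper strategy satisfies $u(x,P)=\delta$. Adding this equation lowers the dimension of $A$. There are thus at most $|E|$ rounds.

The numbers do not grow from round to round. Some proper strategy $x$ is a vertex of a polytope obtained from the simplex by imposing an order on the payoffs $u(\cdot,P)$. It therefore has polynomial encoding length, and each optimum $\delta$ equals one of its payoffs.

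**Hardness.** We build a game whose proper strategies first generate binary weights for the variables of $\varphi$, and then record the least weight of a satisfying assignment.

*Construction.* Put $M=r^2+3r$ and $q_j=j^2+j+2^{-j}$ for $0\le j\le r$. Then $q_0=1$, and for $j\geq 1$ the number $q_j$ is the midpoint of $q_{j-1}$ and $j^2+3j$. The gaps $d_j=q_j-q_{j-1}=2j-2^{-j}$ increase with $j$ and lie between $1$ and $M$. The *levels* are $0,1,\dots,M$ and $q_1,\dots,q_r$.

In $H$, give the marked arc of variable $j$ level $j^2+j$ for true and level $q_j$ for false. Let $H'$ be a separate path $o_0,\dots,o_r$, whose $j$th arc is marked and has level $j^2+j$.

We use three kinds of arcs. An *idle* arc will carry no flow, and a *narrow* arc will carry one unit. A *wide* arc is a bundle of parallel arcs, more numerous than all the narrow arcs together. The unmarked arcs of $H$ are idle. Add vertices $s,t,g,h,h',y,z$, a vertex $v_\ell$ for each level $\ell$, and the following arcs.

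1. *Frame.* The arcs $sg$ and $ht$ are wide, and there is a wide arc from $g$ to every vertex of $H$ and $H'$. The arcs $gt$ and $b_Nh$ are narrow. The arcs $sb_0$, $a_0g$ and $o_rg$ are idle.
2. *Ladder.* For each level, $gv_\ell$ and $v_\ell h$ are narrow. The idle *ladder arcs* are $v_i\to v_{i-1}$ for $1\le i\le M$, and $v_{j^2+3j}\to v_{q_j}\to v_{q_{j-1}}$ for $1\le j\le r$.
3. *Marked arcs.* Subdivide each marked arc $ab$ of level $\ell$ by a new vertex $c$. Make $ac$ narrow and $cb$ idle, and call $cb$ a *return arc*. Add a wide arc $cv_\ell$ and one more narrow arc $v_\ell h$. The vertex $c$ receives no arc from $g$.
4. *Output.* The arcs $w_0y$ and $h'h$ are wide, and $yz$ and $zh'$ are narrow. The arcs $hy$, $zw_0$, $hz$ and $h'o_0$ are idle.

The graph has polynomial size. Send one unit along each path of the forms
$$s\,g\,t,\qquad s\,g\,b_N\,h\,t,\qquad s\,g\,v_\ell\,h\,t,\qquad s\,g\,a\,c\,v_\ell\,h\,t,\qquad s\,g\,w_0\,y\,z\,h'\,h\,t .$$
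This acyclic flow saturates every narrow arc and no bundle.

The conditions on a potential are now as follows. It is $0$ on $s,g,y$ and the original vertices of $H$ and $H'$, and it is $1$ on $h',h,t$. It agrees on $c$ and $v_\ell$ for every marked arc, and it does not rise along ladder arcs. The value $\rho=\pi(z)\in[0,1]$ is unrestricted. These conditions can be met, so there is no augmenting path and the flow is maximum.

Only the following arcs can contribute to a drop.

| Arc | Contribution |
|---|---|
| ladder arc $vv'$ | $\pi(v)-\pi(v')$ |
| return arc of level $\ell$ | $\pi(v_\ell)$ |
| $hy$ or $h'o_0$ | $1$ |
| $zw_0$ | $\rho$ |
| $hz$ | $1-\rho$ |

*Paths that depend on $\rho$.* Call an $s$-$t$ path *positive* or *negative* if $\rho$ has coefficient $+1$ or $-1$ in its drop. We use two features of the graph: $t$ is entered only from $g$ or $h$, and the ladder can be left only through $h$.

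A positive path contains $y,z,w_0$ consecutively, and so it enters $y$ from $h$. It must then end with $g,t$ and begin with $s,b_0$. After $w_0$ it cannot enter the ladder, so it follows $H$ to $a_0$. Before $h$, it follows $H$ from $b_0$ and leaves either at $b_N$ or in the middle of a marked arc. By Lemma 5, the drops of the positive paths are exactly the numbers
$$1+\rho+\sum\pi(v_\ell),\tag{3}$$
where the sum runs over the levels of the marked arcs of a satisfying assignment.

A negative path contains $h,z,h',o_0$ consecutively. It cannot enter the ladder afterwards, so it traverses all of $H'$. Its part before $h$ can be chosen with no drop, by going through the switches from $b_0$ to $b_N$. Hence the least drop of a negative path is
$$2-\rho+\sum_{j=1}^r\pi(v_{j^2+j}).\tag{4}$$

*The candidate.* Let $\eta\in[0,1)$ be the minimum of $\sum_{j\text{ false}}2^{-j}$ over all satisfying assignments. Its binary digits determine the lexicographically largest one. Define a potential by
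$$\pi^*(v_\ell)=\frac\ell M,\qquad \pi^*(z)=\rho^*=\frac12-\frac{\eta}{2M}.$$
Let $\pi$ be any proper potential. We show in three steps that $\pi=\pi^*$.

First, every contribution in the table is at least $1/M$ under $\pi^*$. A path with a smaller drop thus has drop zero under all potentials. Each ladder arc $vv'$ is the only contributor on the path $s,g,v,v',h,t$. By Lemma 1, $\pi(v_i)-\pi(v_{i-1})\ge1/M$ for $1\le i\le M$. Therefore $\pi(v_i)=i/M$.

Second, suppose that $\pi$ and $\pi^*$ agree on $v_{q_i}$ for all $i<j$. Any contribution involving some $v_{q_i}$ with $i\ge j$ is at least $d_j/M$ under $\pi^*$. Positive and negative paths have drop at least $1$. So a path with $D_{\pi^*}(P)<d_j/M$ has the same drop under $\pi$. By Lemma 1, both arcs of $v_{j^2+3j}\to v_{q_j}\to v_{q_{j-1}}$ contribute at least $d_j/M$ under $\pi$. Their contributions sum to $2d_j/M$, which gives $\pi(v_{q_j})=q_j/M$.

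Third, the two potentials can now differ only at $z$. Put $T=\sum_{j=1}^r(j^2+j)/M$. By (3) and (4), the least drops of positive and negative paths are
$$1+\rho+T+\eta/M\qquad\text{and}\qquad 2-\rho+T.$$
They are equal at $\rho=\rho^*$. Apply Lemma 1 with $\delta$ equal to this common value. It gives both $\rho\ge\rho^*$ and $\rho\le\rho^*$.

Thus every proper strategy inspects the arc $yz$ with probability $\rho^*/k$. From this number we recover $\eta$, and hence the assignment. ∎

Directed cycles are essential for these hardness results. In an acyclic digraph, the oracle in the membership proof can be replaced by dynamic programming, as in [10]. For each vector $\xi$ in a basis of the directions of $A$, label a path by $\sum_{e\in P}p_e\xi_e$. At each vertex, keep a shortest path from $s$ and a shortest one with a different label. This finds a shortest $s$-$t$ path with nonzero label, and the best over all $\xi$ is a shortest free path.

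## 7 Conclusion

We compared the cooperative and the noncooperative refinement of the interceptor's maxmin strategies. The nucleolus can lose a factor $n-1$ in its gain from a mistake. On undirected graphs this loss is avoidable, because the proper strategies are determined by zigzags and can be computed combinatorially. On directed graphs, proper equilibria are $\mathrm{FP}^{\mathrm{NP}}$-complete, and the guarantee of the nucleolus is nearly the best achievable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

All our results concern the inspection of edges. We leave open the corresponding questions for the vertex games of Aziz and Sørensen and for planar directed graphs.
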